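# A Short Proof of the Kroer–Sandholm Bound for Extensive-Form Game Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large extensive-form games are usually solved through a smaller abstract game. Kroer and Sandholm bounded how far an ε-Nash equilibrium of the abstraction is from equilibrium in the original game. Their proof carries a bound containing two families of error terms through an induction over information sets. We show that the induction is unnecessary. The error terms can be evaluated in closed form by reindexing one sum, and the theorem then follows from two sign checks. The same identity gives their bound for strategies with bounded counterfactual regret. The bounds are unchanged, and they cover general-sum $n$-player games and imperfect-recall abstractions. We also state two conventions that the original proof uses implicitly, and show by example that both are needed.

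**Keywords:** Extensive-form game · abstraction · Nash equilibrium · imperfect recall · value difference lemma.

## 1 Introduction

When a game is too large to solve, a standard remedy is to solve a smaller *abstraction* and translate the solution back. This was one ingredient of superhuman play in poker [1]. Lossless abstraction is possible in some structured games [4], but useful abstractions generally lose information. One therefore wants to know how much a player can gain by deviating from the translated solution.

Sandholm and Singh [13] answered this question for stochastic games. For extensive-form games, Lanctot et al. [10] and Kroer and Sandholm [7, 8] gave bounds under structural assumptions on the abstraction. Kroer and Sandholm [9] then gave a general framework. Its main result, their Theorem 1, bounds the gain from deviating by three terms: the accuracy ε of the abstract equilibrium, a *mapping error*, and a *partition error*.

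The only earlier proof we know is the one in [9]. It derives value recursions in both games, compares their leaf terms, and shows how a bound passes from child information sets to their parent. It then runs an induction whose hypothesis contains both kinds of error. A second induction gives their Theorem 2, on counterfactual regret.

We instead compute the mapping error directly. Each of its local terms is a one-step average in the original game minus a one-step average in the abstraction. Summing the two kinds of averages separately gives an identity that holds for arbitrary strategies of the deviating player (Lemma 1). Both theorems follow by substitution. No bound is passed along the tree, and the information sets of the original game need no value function of their own.

The technique has well-known precedents. Lemma 1 is an analogue for game abstractions of the extended value difference lemma of Cai et al. [2] and Efroni et al. [3]. That lemma generalizes the simulation lemma [6] and the performance difference lemma [5]. Within a single game, the corresponding tool is the regret decomposition of Zinkevich et al. [14]; see [11] for its form as an equality. The model, the error terms, the cancellation in (5), and the choice of abstract deviation come from [9]. That an optimal strategy is locally optimal wherever it reaches is used in [9] and is classical in the absence of absent-mindedness [12]. Our contribution is the shorter derivation, which uses none of these results as a black box.

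## 2 Extensive-form games

All games are finite and all strategies are behavioral. We fix a player $i$ and omit $i$ from payoffs and values. The original game $\Gamma$ has perfect recall, root $r$, leaves $Z$, and payoff $u$. The information sets of Player $i$ form the set $\mathcal I_i$, and $A_I$ is the set of actions at $I$. We assume that $r$ belongs to Player $i$, adding a one-action node if necessary, and identify it with its information set.

For a profile $\sigma$, let $\pi^\sigma(h)$ be the probability of reaching node $h$, and let $\pi^\sigma_{-i}(h)$ be the factor due to Chance and the other players. Both extend to sets of nodes by summation. Let $V^\sigma(r)=\sum_{z\in Z}\pi^\sigma(z)u(z)$. A profile is an *ε-Nash equilibrium* if no player can gain more than ε by deviating alone.

The *successors* $S(I,a)$ are the leaves and the information sets of Player $i$ for which her most recent move was $a$ at $I$. By perfect recall, each element of $(\mathcal I_i\setminus\{r\})\cup Z$ lies in exactly one $S(I,a)$. For $x\in S(I,a)$ put $p(x|I)=\pi^\sigma_{-i}(x)/\pi^\sigma_{-i}(I)$. Here and below, a quotient with denominator zero is zero. Player $i$ makes the same moves on the way to every node of $I$, so

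$$\pi^\sigma(x)=\pi^\sigma(I)\,\sigma(I,a)\,p(x|I). \tag{1}$$

## 3 Game abstractions

We use the model of [9] with lighter notation. The abstract game $\Gamma'$ has root $r'$ and payoff $u'$, and may have imperfect recall. It is *acyclic* if its information sets can be ordered so that every play visits them in strictly increasing order. Throughout, we assume that no play visits an information set twice, which acyclicity implies.

The information sets of $\Gamma'$ are divided into *cells*, so that taking the cells as information sets gives a game with perfect recall. That game defines successors $S(P,b)$ and probabilities $p'(y|P)$ for each cell $P$ and action $b$.

A map $f$ sends each player's original information sets onto her cells, and a map $g$ sends $A_I$ onto the actions at $f(I)$. We also write $f$ for the map from original leaves to abstract leaves. These maps respect the tree structure: $f(r)=r'$, and $f$ maps $S(I,a)$ onto $S(f(I),g(a))$. We write $I'$ for the abstract information set containing the cell $f(I)$.

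An original profile $\sigma$ induces at each $I$ a distribution over abstract actions,

$$\bar\sigma_I(b)=\sum_{a\in A_I:\,g(a)=b}\sigma(I,a).$$

**Definition 1 (Lifting [13, 9]).** A profile $\sigma$ is a *lift* of an abstract profile $\sigma'$ if $\bar\sigma_I=\sigma'(I',\cdot)$ at every information set $I$ of every player.

From now on, fix an abstract profile $\sigma'$ and a lift $\sigma^\uparrow$. The letters $\sigma$ and $\tau$ denote profiles that differ from $\sigma^\uparrow$ and $\sigma'$, respectively, at most in the strategy of Player $i$. Thus $p$ and $p'$ are fixed. Given $\sigma$ and $\tau$, let $\tau^I$ be $\tau$ with its distribution at $I'$ replaced by $\bar\sigma_I$.

Let $W^\tau(h)$ be the expected payoff from abstract node $h$ under $\tau$. At a leaf this is $u'(h)$. Cells $P$ and information sets $J$ of Player $i$ have values

$$W^\tau(P)=\sum_{h\in P}\frac{\pi^\tau_{-i}(h)}{\pi^\tau_{-i}(P)}\,W^\tau(h),\qquad \overline W^\tau(J)=\sum_{h\in J}\frac{\pi^\tau(h)}{\pi^\tau(J)}\,W^\tau(h). \tag{2}$$

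The second is the expected payoff conditional on reaching $J$, as in [8]. When $\pi^\tau(J)=0$, we allow its weights to be any *default weights* that do not depend on $\tau_i$. Zero weights and the counterfactual weights $\pi^\tau_{-i}(h)/\pi^\tau_{-i}(J)$ are two such choices.

## 4 Measuring the error of an abstraction

We now define the two error terms of [9]. The mapping error compares $\Gamma$ with the game on cells. For a leaf $z$ and a successor $y\in S(f(I),g(a))$, the payoff and probability differences are

$$\Delta^R(z)=u(z)-u'(f(z)),\qquad \Delta^P(y|I,a)=\sum_{x\in S(I,a):\,f(x)=y}p(x|I)\;-\;p'(y|f(I)).$$

The error incurred by action $a$ at $I$ is

$$m(I,a)=\sum_{z\in S(I,a)\cap Z}p(z|I)\,\Delta^R(z)+\sum_{y\in S(f(I),g(a))}\Delta^P(y|I,a)\,W^\tau(y). \tag{3}$$

The last sum combines the two sums that [9] writes for abstract leaves and for cells. The mapping error accumulates these terms:

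$$\operatorname{Mdiff}(I,\sigma,\tau)=\sum_{a\in A_I}\sigma(I,a)\Big[m(I,a)+\sum_{\hat I\in S(I,a)\cap\mathcal I_i}p(\hat I|I)\operatorname{Mdiff}(\hat I,\sigma,\tau)\Big].$$

By (1), the coefficients along the path from $r$ to $I$ multiply to $\pi^\sigma(I)$. Hence

$$\operatorname{Mdiff}(r,\sigma,\tau)=\sum_{I\in\mathcal I_i}\sum_{a\in A_I}\pi^\sigma(I)\,\sigma(I,a)\,m(I,a). \tag{4}$$

The partition error compares a cell $P$ with the information set $J$ containing it. It uses a scale factor $\delta_P\ge 0$ and a partition of the leaves below $J$ into blocks $\phi_P(z)$, one for each leaf $z$ below $P$. Let $\pi^\tau(\cdot|P)$ and $\pi^\tau(\cdot|J)$ be the leaf weights obtained by starting from the node weights in (2) and playing $\tau$. With $z$ ranging over the leaves below $P$,

$$\begin{aligned}\operatorname{Pdiff}(P,\tau)={}&\sum_z\sum_{\hat z\in\phi_P(z)}\pi^\tau(\hat z|J)\big[u'(z)-\delta_P\,u'(\hat z)\big]\\&+\sum_z\Big[\pi^\tau(z|P)-\sum_{\hat z\in\phi_P(z)}\pi^\tau(\hat z|J)\Big]u'(z).\end{aligned}$$

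Each product $\pi^\tau(\hat z|J)u'(z)$ occurs once with each sign, which leaves

$$\operatorname{Pdiff}(P,\tau)=W^\tau(P)-\delta_P\overline W^\tau(J). \tag{5}$$

Our only lemma gives a closed form for the mapping error as well. It is proved in Appendix A.

**Lemma 1.** *For all $\sigma$ and $\tau$,*

$$\operatorname{Mdiff}(r,\sigma,\tau)=V^\sigma(r)-W^\tau(r')-\sum_{I\in\mathcal I_i}\pi^\sigma(I)\Big[W^{\tau^I}(f(I))-W^\tau(f(I))\Big].$$

## 5 The bound on abstraction error

Let $\sigma^*=(\sigma_i^*,\sigma^\uparrow_{-i})$, where $\sigma_i^*$ is any best response in $\Gamma$. In the statements below, $\tau^I$ is formed from $\sigma^*$.

A *projection* of $\sigma^*$ is a profile $\tau$ that plays, at each abstract information set $J$ of Player $i$, one of the distributions $\bar\sigma^*_I$ with $I'=J$. A *best projection* maximizes $W^\tau(r')$ among projections, with ties broken so that

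$$\overline W^{\tau^I}(I')\le\overline W^\tau(I')\quad\text{whenever }\pi^\tau(I')=0. \tag{6}$$

Every maximizer satisfies (6) if the default weights are zero. So does any maximizer that reaches all of Player $i$'s information sets.

**Theorem 1 (Kroer and Sandholm [9, Theorem 1]).** *Let $\sigma'$ be an ε-Nash equilibrium of an acyclic abstract game, and let $\sigma^\uparrow$ be any lift of it. For each player $i$, a best projection $\tau$ of $\sigma^*$ exists. For any choice of these, $\sigma^\uparrow$ is a $(\max_i\epsilon_i)$-Nash equilibrium of $\Gamma$, where*

$$\begin{aligned}\epsilon_i={}&\epsilon+\operatorname{Mdiff}(r,\sigma^*,\tau)-\operatorname{Mdiff}(r,\sigma^\uparrow,\sigma')\\&+\sum_{I\in\mathcal I_i}\pi^{\sigma^*}(I)\big[\operatorname{Pdiff}(f(I),\tau^I)-\operatorname{Pdiff}(f(I),\tau)\big].\end{aligned}$$

In [9], our $f(I)$, $\tau$ and $\tau^I$ are written $I'_I$, $\sigma^{*\prime}$ and $\sigma^{*\prime}_{I'\to I}$. Our statement makes two conventions explicit.

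1. The first mapping error is written there as $\operatorname{Mdiff}(r,\sigma^*,\sigma'_{-i})$. This does not display the abstract strategy of Player $i$ that enters (3). The proof in [9] uses $\tau$, as we do.
2. The proof in [9] uses the inequality in (6) at every information set, and deduces it from maximality. Maximality implies it only at reached sets, so at unreached sets it must serve as the tie-breaking rule.

Section 6 shows that the bound can fail without either convention.

The proof is in Appendix B. Beyond our standing assumption that no play repeats an information set, it uses acyclicity only to break ties. With zero default weights, the theorem therefore also holds for cyclic abstractions that meet the standing assumption.

Taking $\tau=\sigma'$ in the same calculation gives the companion result.

**Theorem 2 (Kroer and Sandholm [9, Theorem 2]).** *Suppose that at every abstract information set $J$, its owner can raise $\overline W^{\sigma'}(J)$ by at most $\rho(J)$ by switching to a single action at $J$. Then any lift $\sigma^\uparrow$ is a $(\max_i\epsilon_i)$-Nash equilibrium of $\Gamma$, where*

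$$\begin{aligned}\epsilon_i={}&\operatorname{Mdiff}(r,\sigma^*,\sigma')-\operatorname{Mdiff}(r,\sigma^\uparrow,\sigma')\\&+\sum_{I\in\mathcal I_i}\pi^{\sigma^*}(I)\big[\delta_{f(I)}\,\rho(I')+\operatorname{Pdiff}(f(I),(\sigma')^I)-\operatorname{Pdiff}(f(I),\sigma')\big].\end{aligned}$$

## 6 Necessity of the two conventions

One single-player game illustrates both points. The player observes a fair coin and chooses *stop*, which pays 2, or *go*. After *go*, the game continues with probability $3/4$ on heads and $1/4$ on tails, and otherwise ends with payoff 0. If it continues, she chooses *take*, which pays 4, or *pass*, which pays 0.

The abstraction omits the coin and continues with probability $1/2$. Each of its information sets is a single node and a single cell, with $\delta=1$. Let $K$ be the cell at which she chooses *take* or *pass*.

The profile $\sigma'=(\textit{stop},\textit{pass})$ is an exact equilibrium of the abstraction. Let $\sigma^*$ play $(\textit{go},\textit{take})$ on heads and $(\textit{stop},\textit{pass})$ on tails. This is a best response, and it gains $1/2$ over the lift of $\sigma'$. The only terms (3) that can be nonzero are those for *go*, which equal $W^\tau(K)/4$ on heads and $-W^\tau(K)/4$ on tails. Therefore

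$$\operatorname{Mdiff}(r,\sigma^\uparrow,\sigma')=0,\qquad \operatorname{Mdiff}(r,\sigma^*,\tau)=W^\tau(K)/8.$$

First, take the best projection $\tau=(\textit{go},\textit{take})$. It reaches every information set, and all partition errors in the bound vanish. Theorem 1 gives $1/2$, the true gain. Evaluating (3) with $\sigma'$ in place of $\tau$ would give the false bound 0.

Second, use counterfactual default weights, so that all partition errors again vanish. The projection $(\textit{stop},\textit{pass})$ also maximizes $W^\tau(r')$, but it violates (6) and would give the false bound 0. Breaking the tie by (6) replaces it with $(\textit{stop},\textit{take})$, which gives $1/2$.

## A Proof of Lemma 1

*Proof.* Put $w(I)=W^\tau(f(I))$ for $I\in\mathcal I_i$ and $w(z)=u(z)$ for $z\in Z$. Substitute the definitions of $\Delta^R$ and $\Delta^P$ into (3). The terms $p(z|I)u'(f(z))$ cancel, leaving

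$$m(I,a)=\sum_{x\in S(I,a)}p(x|I)\,w(x)-\sum_{y\in S(f(I),g(a))}p'(y|f(I))\,W^\tau(y).$$

We insert this into (4) and total the two sums separately.

Every $x\ne r$ is a successor of exactly one pair $(I,a)$. By (1), the first sums therefore total

$$\sum_{x\neq r}\pi^\sigma(x)\,w(x)=V^\sigma(r)-W^\tau(r')+\sum_{I\in\mathcal I_i}\pi^\sigma(I)\,W^\tau(f(I)).$$

For the second sums, fix $I$ and let $P=f(I)$. Their average with weights $\sigma(I,a)$ is

$$\sum_b\bar\sigma_I(b)\sum_{y\in S(P,b)}p'(y|P)\,W^\tau(y)=\sum_b\bar\sigma_I(b)\sum_k\frac{\pi^\tau_{-i}(k)}{\pi^\tau_{-i}(P)}\,W^\tau(k)=W^{\tau^I}(P).$$

The first equality is (2), with $k$ ranging over all nodes of the successors in $S(P,b)$. By perfect recall of the cells, these are exactly the nodes at which, after $b$ at $P$, Player $i$ next moves or the game ends. The middle expression is thus the value of playing $\bar\sigma_I$ at $P$ and $\tau$ afterwards. This is how $\tau^I$ plays, since $I'$ is not visited again. If $\pi^\tau_{-i}(P)=0$, all three expressions are zero.

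The second sums therefore total $\sum_I\pi^\sigma(I)W^{\tau^I}(f(I))$. Subtracting gives the lemma. ∎

## B Proof of Theorem 1

*Proof.* For any $\tau$, put $G(I)=\overline W^{\tau^I}(I')-\overline W^\tau(I')$. Apply Lemma 1 to the pairs $(\sigma^*,\tau)$ and $(\sigma^\uparrow,\sigma')$. For the second pair the sum over $I$ vanishes, because by Definition 1 each replacement leaves $\sigma'$ unchanged. Subtracting the two identities and using (5) gives

$$\begin{aligned}V^{\sigma^*}(r)-V^{\sigma^\uparrow}(r)={}&W^\tau(r')-W^{\sigma'}(r')+\operatorname{Mdiff}(r,\sigma^*,\tau)-\operatorname{Mdiff}(r,\sigma^\uparrow,\sigma')\\&+\sum_{I\in\mathcal I_i}\pi^{\sigma^*}(I)\big[\operatorname{Pdiff}(f(I),\tau^I)-\operatorname{Pdiff}(f(I),\tau)+\delta_{f(I)}G(I)\big].\end{aligned} \tag{7}$$

The left side is the most that Player $i$ can gain by deviating. When $\tau$ is a best projection, two observations bound the right side by $\epsilon_i$.

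First, $W^\tau(r')-W^{\sigma'}(r')\le\epsilon$, because $\tau$ is a unilateral deviation from $\sigma'$.

Second, $G(I)\le0$ for every $I$. If $\pi^\tau(I')=0$, this is (6). Otherwise, note that changing the distribution at $I'$ affects neither the probabilities of reaching its nodes nor the plays that avoid it. Since $\tau^I$ is also a projection,

$$\pi^\tau(I')\,G(I)=W^{\tau^I}(r')-W^\tau(r')\le0.$$

This proves the bound.

It remains to check that ties can be broken as in (6). The set of projections is finite, and it is nonempty because $f$ is onto. Take any maximizer. Visit Player $i$'s unreached information sets from last to first in the acyclic order. At each such $J$, choose the distribution $\bar\sigma^*_I$ with $I'=J$ that maximizes $\overline W(J)$. These changes alter no reach probability $\pi^\tau(h)$, so the profile remains a maximizer with the same unreached sets. The value of an unreached set depends only on play at that set and at later ones, so each choice stays optimal as the pass continues. ∎

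## C Proof of Theorem 2

*Proof.* Take $\tau=\sigma'$ in (7). Since no play visits $I'$ twice, $\overline W(I')$ is linear in the distribution played at $I'$. Hence $G(I)$ is an average of the gains from single actions at $I'$, and so $G(I)\le\rho(I')$. ∎
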